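# A short proof of the analytical solution of the nonlinear best–worst method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Analytical solutions; Intersection of intervals

## Abstract

Wu, Liu, Zhou, Qin and Rezaei expressed the optimal value and all optimal solutions of the nonlinear best–worst method (BWM), written in terms of modified comparisons, in closed form. This study gives a short, self-contained proof of their main theorem in its usual setting: the comparisons are integers from 1 to 9, and none exceeds the best-to-worst comparison. First, at a given tolerance, each criterion confines the modified best-to-worst value to an interval. Comparing the endpoints solves the model, even for real comparisons between 1 and the best-to-worst value. Second, an elementary identity shows that on the 1–9 scale the two criteria selected by Wu et al. determine the optimum. This supplies a step missing from the original argument. Finally, examples show that their selection rule can fail on the 1–10 scale, or when a comparison exceeds the best-to-worst value.

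## 1. Introduction

Many procedures in multi-criteria decision-making begin by converting judgments into criteria weights. In the best–worst method (BWM) of Rezaei [1], the decision-maker compares each criterion with the most important one and the least important one. The weights minimize the largest difference between a judgment and the corresponding weight ratio. This nonlinear problem can have many optimal solutions, which led Rezaei [2] to introduce interval weights.

Wu, Liu, Zhou, Qin and Rezaei [3] solved the problem analytically. They took the modified comparisons as variables, divided the inconsistent criteria into two classes, and selected the most inconsistent member of each class. Their main result [3, Theorem 3] derives the optimal value from these two criteria and describes all optimal solutions. Yuen [4] also gave closed forms for the consistency ratio of the model. Ratandhara and Kumar [5] pointed out that the approach of [3] is tied to the 1–9 scale and developed a framework for arbitrary scales.

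Two features of the proof in [3] motivate this study.

- It passes through two preliminary theorems and three propositions. These examine the possible signs of the modifications, solve the three-criterion problem, and then combine such problems case by case.
- When both classes are present, it does not establish that the unselected criteria can be accommodated at the proposed optimum.

The contributions are the following.

- We replace that chain of results with one comparison of interval endpoints. This solves the model for all real comparisons between 1 and the best-to-worst value (Theorem 1).
- We deduce the theorem of [3] on the 1–9 scale, with its original selection rule and its three cases (Theorem 2). No enumeration of comparison systems is needed.

The reformulation, the formulas of Theorem 2, and the last step that reads off the ranges of the free entries come from [3]. We claim no priority for a solution on general scales, for which see [5]. The endpoint test is the familiar one-dimensional case of Helly's theorem. What we offer is the proof, which uses no result of these papers.

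Section 2 recalls the model, and Section 3 contains the proof. Section 4 gives examples and a comparison with earlier work. Section 5 concludes.

## 2. Best–worst method

### 2.1. The nonlinear model

Consider $n\ge3$ criteria, with best criterion $B$ and worst criterion $W$. Let $D$ be the set of the other criteria. For $j\in D$, abbreviate the comparisons as

$$p_j=a_{Bj},\qquad q_j=a_{jW},\qquad m=a_{BW}.$$

We have $a_{BB}=a_{WW}=1$, and throughout Sections 2 and 3 we assume

$$1\le p_j,\,q_j\le m\qquad(j\in D).\tag{1}$$

Condition (1) says that no comparison is stronger than that of the best criterion with the worst. It is implicit in [3], whose main theorem is false without it (Example 3).

The nonlinear BWM seeks positive weights with sum 1 that solve

$$\min_w\ \max_j\left\{\left|\frac{w_B}{w_j}-a_{Bj}\right|,\ \left|\frac{w_j}{w_W}-a_{jW}\right|\right\}.\tag{2}$$

Write $x_j,y_j,t$ for the modified comparisons $\tilde a_{Bj},\tilde a_{jW},\tilde a_{BW}$. The model solved in [3, Eq. (11)] is

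$$\min\ \xi\quad\text{s.t.}\quad
\begin{cases}
|t-m|\le\xi,\\
|x_j-p_j|\le\xi,\quad |y_j-q_j|\le\xi & (j\in D),\\
x_jy_j=t,\quad x_j,y_j\ge1 & (j\in D).
\end{cases}\tag{3}$$

The weights are $w_j=y_j/\sum_k y_k$, where $y_B=t$ and $y_W=1$. Under this change of variables, model (2) is model (3) with $x_j,y_j\ge1$ relaxed to $x_j,y_j>0$. We work with (3) and return to (2) in Remark 2.

### 2.2. Upside and downside criteria

Following [3], call $j\in D$ *upside* if $p_jq_j>m$ and *downside* if $p_jq_j<m$. The system is *fully consistent* if neither kind occurs. For a criterion of either kind, let $\xi_j$ be the least positive root $z$ of

$$(p_j-z)(q_j-z)=m+z\quad\text{(upside)},\qquad (p_j+z)(q_j+z)=m-z\quad\text{(downside)}.$$

In both cases,

$$\xi_j=\tfrac12\left|p_j+q_j+1-\sqrt{(p_j+q_j+1)^2-4(p_jq_j-m)}\right|.$$

For upside $i$ and downside $j$, put

$$\xi_{ij}=\frac{p_iq_i-p_jq_j}{p_i+q_i+p_j+q_j}.$$

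Then $0<\xi_{ij}<p_iq_i/(p_i+q_i)<\min\{p_i,q_i\}$. Since the quadratic terms cancel,

$$(p_i-z)(q_i-z)\le(p_j+z)(q_j+z)\iff z\ge\xi_{ij},\tag{4}$$

and the two products are equal at $z=\xi_{ij}$.

## 3. An interval framework for the best–worst method

### 3.1. Feasibility as an intersection of intervals

For $z\ge0$ and $j\in D$, define

$$\begin{aligned}
L_0(z)&=\max\{m-z,1\}, & U_0(z)&=m+z,\\
L_j(z)&=\max\{p_j-z,1\}\cdot\max\{q_j-z,1\},\qquad & U_j(z)&=(p_j+z)(q_j+z).
\end{aligned}$$

These functions are continuous. Each $L$ is nonincreasing, and each $U$ is strictly increasing.

**Proposition 1.**

*(a) A pair $(\xi,t)$ with $\xi\ge0$ extends to a feasible solution of (3) if and only if $L_j(\xi)\le t\le U_j(\xi)$ for all $j\in D\cup\{0\}$.*

*(b) If $U_j(z)<U_0(z)$, then $U_j<U_0$ on $[0,z]$. In particular, $j$ is downside.*

*(c) If $L_j(z)>L_0(z)$, then $p_j-z>1$, $q_j-z>1$, and $L_j>L_0$ on $[0,z]$. In particular, $j$ is upside.*

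*(d) For upside $j$, the strictly increasing function $U_0-L_j$ vanishes at $\xi_j$. For downside $j$, the strictly increasing function $U_j-L_0$ vanishes at $\xi_j$.*

**Proof.** (a) As $x_j$ and $y_j$ run through their allowed intervals, their product fills $[L_j(\xi),U_j(\xi)]$. At fixed $\xi$, different criteria share only the variable $t$.

(b) The function $U_j-U_0$ has derivative $p_j+q_j+2z-1>0$, and its value at 0 is $p_jq_j-m$.

(c) Both factors of $L_j(z)$ lie in $[1,L_0(z)]$ by (1), so neither can equal 1. Hence, for $s\in[0,z]$,

$$L_j(s)-L_0(s)=(p_j-s)(q_j-s)-(m-s).$$

This has derivative $1-(p_j-s)-(q_j-s)<0$, and its value at 0 is $p_jq_j-m$.

(d) For upside $j$, the function $U_0-L_j$ is negative at 0 and unbounded above, so it has a unique zero $z>0$. There $L_j=U_0>L_0$. By (c), $L_j(s)=(p_j-s)(q_j-s)$ on $[0,z]$, so $z=\xi_j$. For downside $j$, we have $m-\xi_j=U_j(\xi_j)>1$, so this number equals $L_0(\xi_j)$. □

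**Theorem 1.** *Consider real comparisons that satisfy (1) and are not fully consistent.*

*(i) The optimal value $\xi^\ast$ of (3) is the largest of the numbers $\xi_i$ ($i$ upside), $\xi_j$ ($j$ downside), and $\xi_{ij}$ ($i$ upside, $j$ downside).*

*(ii) All optimal solutions have the same value $t=t^\ast$, and they satisfy*

$$\begin{cases}
(x_i,y_i)=(p_i-\xi^\ast,\,q_i-\xi^\ast),\quad t^\ast=m+\xi^\ast, & \text{if }\xi^\ast=\xi_i,\ i\text{ upside},\\
(x_j,y_j)=(p_j+\xi^\ast,\,q_j+\xi^\ast),\quad t^\ast=m-\xi^\ast, & \text{if }\xi^\ast=\xi_j,\ j\text{ downside},\\
\text{both pairs as above},\quad t^\ast=(p_i-\xi^\ast)(q_i-\xi^\ast), & \text{if }\xi^\ast=\xi_{ij}.
\end{cases}\tag{5}$$

*(iii) The optimal solutions are exactly those obtained by taking $t=t^\ast$ and choosing, independently for each $k\in D$,*

$$y_k\in\left[\max\left\{q_k-\xi^\ast,\,1,\,\frac{t^\ast}{p_k+\xi^\ast}\right\},\ \min\left\{q_k+\xi^\ast,\,\frac{t^\ast}{\max\{p_k-\xi^\ast,1\}}\right\}\right],\qquad x_k=\frac{t^\ast}{y_k}.\tag{6}$$

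**Proof.** Let $z$ be the largest number listed in (i), and evaluate all endpoints at $z$. By Proposition 1(c), the largest left endpoint is either $L_0$ or $L_i=(p_i-z)(q_i-z)$ with $i$ upside. By Proposition 1(b), the smallest right endpoint is either $U_0$ or $U_j$ with $j$ downside. Clearly $L_0\le U_0$. Since $z\ge\xi_i,\xi_j,\xi_{ij}$, Proposition 1(d) and (4) give

$$L_i\le U_0,\qquad L_0\le U_j,\qquad L_i\le U_j.$$

The intervals therefore have a common point, and $\xi=z$ is feasible.

Now take any feasible solution with $\xi\le z$. According as $z$ equals $\xi_i$, $\xi_j$ or $\xi_{ij}$, we have

$$\begin{aligned}
t&=x_iy_i\ge(p_i-z)(q_i-z)=m+z\ge t,\\
t&=x_jy_j\le(p_j+z)(q_j+z)=m-z\le t,\\
t&=x_iy_i\ge(p_i-z)(q_i-z)=(p_j+z)(q_j+z)\ge x_jy_j=t.
\end{aligned}\tag{7}$$

The factors $p_i-z$ and $q_i-z$ are positive: in the first line by Proposition 1(c) and (d), and in the third because $\xi_{ij}<\min\{p_i,q_i\}$. Equality thus holds factor by factor. In particular, some comparison has moved by exactly $z$, so $\xi=z$. This proves (i) and (ii).

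Once $\xi^\ast$ and $t^\ast$ are fixed, the remaining constraints are

$$\max\{q_k-\xi^\ast,1\}\le y_k\le q_k+\xi^\ast,\qquad \max\{p_k-\xi^\ast,1\}\le t^\ast/y_k\le p_k+\xi^\ast.$$

Solving them for $y_k$ gives (6). □

### 3.2. Analytical solutions on the 1–9 scale

It remains to show that on the standard scale one criterion of each kind suffices. The scale enters through the following fact.

**Proposition 2.** *Let $p,q,p',q'\in\{1,\dots,9\}$, and let $s$ be real with $|s|<3$. Suppose that*

$$(p+s)(q+s)=(p'+s)(q'+s)\le9+|s|$$

*and that all four factors exceed 1. Then $\{p,q\}=\{p',q'\}$.*

**Proof.** Suppose not. Write the equation as $bc=b'c'$, where $b$ is the smallest of the four factors, and note that $bc<12$. The differences $e=b'-b$ and $f=c'-b$ are positive integers. With the integer $k=b+c-b'-c'$, we have

$$ef=kb,\qquad c=b+e+f+k.$$

Hence $k\ge1$, and $b>1$ gives $ef\ge k+1$.

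If $k=1$, then $b=ef\ge2$ and $e+f\ge3$, so $bc\ge2\cdot6=12$. Therefore $k\ge2$. Then $e+f\ge4$, $b\ge1+1/k$ and $c\ge k+5+1/k>7$, so

$$bc\ge\Big(1+\frac1k\Big)\Big(k+5+\frac1k\Big)=11+\frac{(k-2)(k-3)}{k}+\frac1{k^2}>11.$$

It follows that $|s|>2$. But $s<-2$ gives $c\le9+s<7$, while $s>2$ gives $b>3$ and $bc>21$. Both are contradictions. □

**Theorem 2** (Wu et al. [3, Theorem 3]). *Consider comparisons in $\{1,\dots,9\}$ that satisfy (1) and are not fully consistent. Let $u$ maximize $\xi_j$ over the upside criteria, and let $d$ maximize it over the downside criteria, with ties broken arbitrarily.*

*(i) The optimal value of (3) is*

$$\xi^\ast=\begin{cases}
\xi_u, & \text{if }(p_d+\xi_u)(q_d+\xi_u)\ge m+\xi_u,\\
\xi_d, & \text{if }(p_u-\xi_d)(q_u-\xi_d)\le m-\xi_d,\\
\xi_{ud}=\dfrac{p_uq_u-p_dq_d}{p_u+q_u+p_d+q_d}, & \text{otherwise}.
\end{cases}\tag{8}$$

*If there is no downside criterion, the first case applies. If there is no upside criterion, the second applies.*

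*(ii) In these three cases, every optimal solution satisfies the corresponding line of (5), with $i=u$ and $j=d$.*

*(iii) The optimal solutions are exactly those given by $t=t^\ast$ and (6). For every $n\ge4$, there are systems with more than one optimal solution.*

**Proof.** Delete all criteria of $D$ other than $u$ and $d$. Let $\bar\xi$ and $\bar t$ be the optimal $\xi$ and $t$ of this reduced system. By Theorem 1, $\bar\xi=\max\{\xi_u,\xi_d,\xi_{ud}\}$. Here and below, terms involving a nonexistent $u$ or $d$ are omitted.

*Step 1: $\bar\xi$ is given by (8).* This is clear if only one of $u,d$ exists. Otherwise, by (4), the two conditions in (8) say that $\xi_u\ge\xi_{ud}$ and $\xi_d\ge\xi_{ud}$, respectively. The first implies $(p_d+\xi_u)(q_d+\xi_u)>m-\xi_u$, so the least positive root $\xi_d$ lies below $\xi_u$. The second implies $(p_u-\xi_d)(q_u-\xi_d)<m+\xi_d$, so $\xi_u$ lies below $\xi_d$. Thus (8) always selects the maximum.

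By Proposition 1(a) for the reduced system,

$$L_j(\bar\xi)\le\bar t\le U_j(\bar\xi)\tag{9}$$

for $j\in\{0,u,d\}$. We extend (9) to every $j\in D$. Observe first that

$$U_k(\bar\xi)\le\bar t\ \text{ for some }k\in D\quad\Longrightarrow\quad(1+\bar\xi)^2\le9+\bar\xi\quad\Longrightarrow\quad\bar\xi<3.\tag{10}$$

*Step 2: the right endpoints.* Suppose $U_j(\bar\xi)<\bar t$. Then $\bar\xi<3$ by (10). By Proposition 1(b), $j$ is downside and $U_j<U_0$ on $[0,\bar\xi]$. Since $\xi_j\le\xi_d\le\bar\xi$, Proposition 1(d) and (9) give

$$U_j(\xi_d)\ge L_0(\xi_d)=U_d(\xi_d),\qquad U_j(\bar\xi)<U_d(\bar\xi).$$

So $U_j(z)=U_d(z)$ for some $z\in[\xi_d,\bar\xi)$, and this value is below $U_0(z)\le9+z$. Proposition 2 with $s=z$ shows that $U_j$ and $U_d$ are the same function, a contradiction.

*Step 3: the left endpoints.* Suppose $L_j(\bar\xi)>\bar t$. By Proposition 1(c), $j$ is upside and $L_j>L_0$ on $[0,\bar\xi]$. Since $\xi_j\le\xi_u\le\bar\xi$, Proposition 1(d) and (9) give

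$$L_j(\xi_u)\le U_0(\xi_u)=L_u(\xi_u),\qquad L_j(\bar\xi)>L_u(\bar\xi).$$

So $L_j(z)=L_u(z)$ for some $z\in[\xi_u,\bar\xi)$. This value is at most $U_0(z)\le9+z$ by Proposition 1(d). It also exceeds $L_0(z)$, so $p_j-z$, $q_j-z$, $p_u-z$ and $q_u-z$ all exceed 1 by Proposition 1(c). As $\bar\xi\ne\xi_u$, the second or third line of (5) gives $\bar t=U_d(\bar\xi)$, and hence $z<3$ by (10). Proposition 2 with $s=-z$ shows that $L_j$ and $L_u$ are the same function, a contradiction.

Thus $\bar\xi$ is feasible for the full system. Restoring constraints cannot lower the optimal value, so $\xi^\ast=\bar\xi$. Formulas (5) and (6) now follow from Theorem 1.

For the last assertion, take $m=8$, give one criterion the pair $(p,q)=(4,4)$, and give the other $n-3$ members of $D$ the pair $(3,4)$. Then $\xi^\ast=1$ and $t^\ast=9$, and each of the latter criteria has $y_k$ free in $[3,9/2]$. □

**Remark 1.** For $n=3$, Eq. (5) fixes every variable, so the solution is unique. This is [3, Theorem 2]. For general $n$, denote the interval in (6) by $[\alpha_k,\beta_k]$, and put $\alpha_B=\beta_B=t^\ast$ and $\alpha_W=\beta_W=1$. The weight $w_j=y_j/\sum_ky_k$ increases in $y_j$ and decreases in every other $y_k$. Its optimal range is therefore

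$$\left[\frac{\alpha_j}{\alpha_j+\sum_{k\ne j}\beta_k},\ \frac{\beta_j}{\beta_j+\sum_{k\ne j}\alpha_k}\right],$$

which gives the interval weights of [3, Theorem 4].

**Remark 2.** The chains (7) do not use the constraints $x_j,y_j\ge1$. Parts (i) and (ii) of both theorems therefore hold for model (2) as well. Its optimal solutions are given by all $y_k>0$ with $|y_k-q_k|\le\xi^\ast$ and $|t^\ast/y_k-p_k|\le\xi^\ast$. This set can be larger than (6), as Example 4 shows.

## 4. Example validation

### 4.1. Numerical examples

Each example lists $m$ and the pairs $(p_j,q_j)$ for $j\in D$.

**Example 1** (data from [3, Example 4]). Let $m=8$, with pairs $(3,4)$, $(2,2)$, $(3,2)$. Then $\xi_u\approx0.5359$, $\xi_d\approx0.7016$ and $\xi^\ast=\xi_{ud}=8/11$. Table 1 shows the intervals at this tolerance.

**Table 1.** Admissible intervals for $t$ at $\xi=8/11$.

| | $m=8$ | $(3,4)$ | $(2,2)$ | $(3,2)$ |
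|---|---|---|---|---|
| Left endpoint | 7.273 | **7.438** | 1.620 | 2.893 |
| Right endpoint | 8.727 | 17.620 | **7.438** | 10.165 |

Their only common point is $t^\ast=900/121$. For the last pair, (6) gives $y\in[900/451,\,30/11]\approx[1.9956,\,2.7273]$, in agreement with [3].

**Example 2** (the bound 9 is sharp). Let $m=10$, with pairs $(3,9)$, $(4,6)$, $(1,1)$. Their values $\xi_j$ are

$$\frac{13-\sqrt{101}}2\approx1.4751,\qquad\frac{11-\sqrt{65}}2\approx1.4689,\qquad\frac{\sqrt{45}-3}2\approx1.8541.$$

Rule (8) selects the first and third criteria and returns $13/7\approx1.8571$. By Theorem 1, the optimum is $23/12\approx1.9167$, which comes from the second and third.

**Example 3** (condition (1) is needed). Let $m=6$, with pairs $(2,7)$, $(3,4)$, $(1,1)$. The first criterion is $u$, because $5-\sqrt{17}>4-\sqrt{10}$. The second case of (8) applies and returns $(\sqrt{29}-3)/2\approx1.1926$. In either model, however, a feasible $\xi<3$ must satisfy $(3-\xi)(4-\xi)\le t\le(1+\xi)^2$. Hence $\xi\ge11/9\approx1.2222$.

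**Example 4** (the two optimal sets can differ). Let $m=5$, with pairs $(1,1)$ and $(5,1)$. Then $\xi^\ast=1$ and $t^\ast=4$. For the second pair, model (3) forces $y=1$, whereas model (2) allows every $y\in[2/3,1]$.

### 4.2. Comparative analysis and discussion

Table 2 sets the present proof beside the original one.

**Table 2.** Structure of the two proofs.

| Task | Wu et al. [3] | This study |
|---|---|---|
| Directions of the modifications | Exclusion of seven other sign patterns (their Theorem 1) | Equality in (7) |
| Three criteria | Separate theorem (their Theorem 2) | No separate argument |
| Upside, downside and mixed systems | Three propositions | One comparison of endpoints |
| Feasibility of unselected criteria in mixed systems | Not established | Proposition 2 and Steps 2–3 |
| Ranges of the free entries | Intersection of two intervals | Same argument |

The saving comes from fixing the tolerance first. Each criterion then contributes a single interval for $t$, so separately optimized subproblems never have to be reconciled.

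The arithmetic in Section 3.2 is needed only for the selection rule in (8). By Example 2, any complete proof of that rule must use the scale. The proof of [3, Proposition 3] does not use it. In its third case it derives the lower bound $\xi_{ud}$ without checking the remaining criteria.

This comparison is limited to [3]. We did not have the full texts of [4] and [5], and our account of [5] is from memory, so we have not compared our proof with theirs line by line.

## 5. Conclusions and future studies

When all comparisons lie between 1 and the best-to-worst value, solving the nonlinear BWM amounts to finding the least tolerance at which finitely many intervals meet. This gives the optimal value, the forced comparisons and the whole optimal set. On the integer scale from 1 to 9, the relevant endpoint curves cannot cross, and the two-criterion formula of Wu et al. follows.

The reduction to intervals depends only on the criteria being linked through one variable. It may therefore also be useful for variants with interval-valued judgments or unequal tolerances.
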